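\documentclass[hidelinks,onefignum,onetabnum]{siamart250211}
\usepackage{amsfonts,amssymb}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\osc}{\operatorname{osc}}
\newsiamremark{remark}{Remark}
\newsiamremark{assumption}{Assumption}

\title{Interpolated Discrepancy Data Assimilation without a Nudging Window for Minimal-Seminorm Interpolants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolated Discrepancy Data Assimilation (IDDA), due to Wu, Godinez, Gyrya, and Hyman, feeds the interpolated model--data mismatch into both the nudging term and the nonlinearity. Its convergence theorem requires an $L^2$-Lipschitz nonlinearity, confines the nudging parameter $\lambda$ to a window, and guarantees less than half of the rate $\lambda$ seen in computations. We remove these restrictions when the dissipation is a power of the Laplacian and the interpolant minimizes a Sobolev seminorm, as linear, cubic, and thin-plate splines do. Suppose that the reference solution is bounded in that Sobolev space, and that the nonlinearity is Lipschitz on bounded sets and has at most half the order of the dissipation. If the point sensors are dense enough for the size of the solution and of the initial error, then IDDA converges for every $\lambda>0$, with exponential rate $\min\{\lambda,\gamma_*\}$. The threshold $\gamma_*$ is explicit and independent of $\lambda$, and the sensors may be scattered in any dimension. On even uniform periodic grids in one dimension the rate is optimal, including its constants. The result applies to the Burgers, Kuramoto--Sivashinsky, and Navier--Stokes equations. We also find the best possible rate under the original hypotheses, which shows that those hypotheses alone do not allow the window to be removed.
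\end{abstract}

\section{Introduction}
\label{sec:introduction}

Forecasts of the atmosphere and ocean start from measurements at a limited number of irregularly placed stations. Nudging recovers the unmeasured part of the state by relaxing a partial differential equation (PDE) model toward an interpolant of those measurements. Its user must choose the relaxation strength $\lambda$, usually without knowing the constants that decide which choices are safe. It is therefore useful to have a method for which every $\lambda$ is safe and the resulting rate is known.

The standard analysis is that of Azouani, Olson, and Titi (AOT)~\cite{AOT}. It asks that $\lambda$ exceed a nonlinear growth rate and stay below a multiple of $\mu/h^2$, where $\mu$ is the diffusion coefficient and $h$ the observation spacing. Conditions of this type also appear in the theory of mesh-free interpolants~\cite{BBM} and in the semilinear framework of~\cite{DHPZ}. The upper bound has been removed for Fourier data~\cite{CFMV1} and for certain finite element schemes~\cite{GNT,DLR}. For nodal data, the constants in~\cite{GNT} depend on the ratio of the observational to the computational mesh size. Carlson~\cite{Carlson} studies the smallest admissible $\lambda$ for Lipschitz systems observed through a projection. In control theory, Rodrigues~\cite{Rodrigues} builds semiglobal observers for semilinear equations, and Rodrigues and Seifu~\cite{RS} treat point sensors as functionals on a Sobolev space of continuous functions, as we do. Both use specially designed injection operators.

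Wu, Godinez, Gyrya, and Hyman~\cite{WGGH} proposed inserting the interpolated discrepancy $\tilde d$ into the nonlinearity as well. For Fourier data their method, IDDA, is closely related to direct replacement~\cite{OT,CFMV2}. Their main result~\cite[Theorem~2.7]{WGGH} assumes that the nonlinearity is Lipschitz on $L^2$ with constant $L$ and that $\|f-\tilde f\|\le Ch\|\nabla f\|$. With $\Lambda=\mu/(Ch)^2$, and with the coercivity constant $1/2$ used in their proof, it gives the rate
\begin{equation}\label{eq:old}
\gamma_{\rm old}=\frac{\lambda}{2}-\frac{L^2}{2\Lambda}
\qquad\text{for}\qquad \frac{L^2}{\Lambda}<\lambda<\Lambda .
\end{equation}
Their computations show a rate close to $\lambda$ itself. Moreover, advection is not Lipschitz on $L^2$, so none of their test equations satisfies the first hypothesis. The second fails for point sensors with small $h$ in two or more dimensions, because functions that vanish at finitely many points are then dense in $H^1$.

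We measure the error in the seminorm that the interpolant minimizes. In that seminorm interpolation is an orthogonal projection, so nudging is dissipative for every $\lambda$. The IDDA nonlinearity sees only the part of the error that vanishes at the sensors, and on a fine network dissipation absorbs this part completely. For dissipation $-\mu(-\Delta)^s$ we obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:main} allows locally Lipschitz nonlinearities of order at most $s$ and scattered point sensors in any dimension. Under a resolution condition $\gamma_*>0$ that does not involve $\lambda$, and for initial errors within the range of the Lipschitz bounds, IDDA has a global solution and converges at rate $\min\{\lambda,\gamma_*\}$ for every $\lambda>0$.
\item For piecewise linear interpolation in one dimension, $s=1$, and an $L^2$-Lipschitz nonlinearity, this rate is $\min\{\lambda,\mu\pi^2/h^2-L\}$ for all $H^1$ data. Proposition~\ref{prop:sharp} shows that both branches are attained.
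\item Theorem~\ref{thm:rough} removes the window for $L^2$-Lipschitz nonlinearities and all $H^1$ data in dimensions up to three. It uses $s=1$ and thin-plate splines on sufficiently fine quasi-uniform networks.
\item Theorem~\ref{thm:general} keeps exactly the hypotheses of~\cite{WGGH} and replaces \eqref{eq:old} by the optimal rate $\lambda-(L+\lambda)^2/(4\Lambda)$.
\end{itemize}
The approximation tools are classical: orthogonality of splines, inequalities for functions with scattered zeros~\cite{Duchon,NWW}, and the duality argument that doubles the order of kernel interpolation~\cite{Schaback}. We include short proofs in the form needed here.

Section~\ref{sec:methods} develops the convergence theory, and Section~\ref{sec:examples} applies it to the test equations of~\cite{WGGH}. Sections~\ref{sec:limitations} and~\ref{sec:conclusion} discuss limitations and conclude. General interpolants are treated in Appendix~\ref{sec:appendix}.

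\section{Continuous Data Assimilation with Point Observations}
\label{sec:methods}

The reference solution $u$ and the IDDA solution $v$ satisfy
\begin{equation}\label{eq:IDDA}
u_t=\mcf[u]+\mcd[u],\qquad v_t=\mcf[v+\tilde d]+\mcd[v]+\lambda\tilde d,\qquad d=u-v .
\end{equation}
The domain $\Omega\subset\mathbb R^n$ is either a periodic box or a smooth bounded domain with homogeneous Dirichlet conditions. The sensors form a nonempty finite set $X\subset\Omega$. The spacing $h$ is the least number such that every point of $\Omega$ lies within $h/2$ of $X$, or of $X\cup\partial\Omega$ in the Dirichlet case. In one dimension, $h$ is the largest gap.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Let $A=-\Delta$ have orthonormal eigenfunctions $e_i$ and eigenvalues $k_i^2$, with $0<k_1\le k_2\le\cdots$. The periodic case has the additional constant mode $e_0$, with $k_0=0$. For $a\ge0$ let $V^a=D(A^{a/2})$, with norm $\|f\|_a=\|(1+A)^{a/2}f\|$. It embeds continuously in $H^a(\Omega)$.

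Fix weights $w_i$ bounded above and below by positive constants; for splines, $w\equiv1$. With $f_i=\langle f,e_i\rangle$ and $0^0=1$, set
\[
\langle f,g\rangle_a=\sum_i w_ik_i^{2a}f_ig_i,\qquad |f|_a^2=\langle f,f\rangle_a .
\]
Let $\bar f$ be the mean of $f$ in the periodic case, and put $\bar f=0$ in the Dirichlet case. Then $\|f\|_a$ is equivalent to $|f|_a+|\bar f|$. H\"older's inequality gives, for $0\le a\le m$,
\begin{equation}\label{eq:holder}
|\langle f,g\rangle_m|\le|f|_{m-a}|g|_{m+a},\qquad |f|_a\le|f|_0^{1-a/m}|f|_m^{a/m}.
\end{equation}
Constants $c,C,c_0,C_1,C_2$ may depend on $\Omega$, the Sobolev exponents, and the bounds on the weights. They never depend on $X$, $\lambda$, or $\mu$. Systems are treated componentwise.

\subsection{Standing Assumptions}

\begin{assumption}[Dissipation]\label{as:D}
$\mcd=-\mu A^s$, with $\mu>0$ and an integer $s\ge1$.
\end{assumption}

\begin{assumption}[Minimal-Seminorm Interpolation]\label{as:P}
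For some real $m>n/2$ with $m\ge s$, the interpolant $\tilde f=Pf$ minimizes $|\cdot|_m$ among the functions in $V^m$ that agree with $f$ on $X$.
\end{assumption}

Put $Q=1-P$ and $Z=\{r\in V^m:r|_X=0\}$. Every $r\in Z$ has a zero, so $|\bar r|\le\|r-\bar r\|_{L^\infty}\le C|r|_m$. Hence
\begin{equation}\label{eq:Znorm}
\|r\|_m\le C|r|_m\qquad(r\in Z).
\end{equation}
Thus $Z$ is a Hilbert space under $\langle\cdot,\cdot\rangle_m$. It follows that $Pf$ exists, is unique, and depends linearly on $f|_X$. Among the interpolants of $f$, it is characterized by $\langle Pf,r\rangle_m=0$ for all $r\in Z$. In particular,
\begin{equation}\label{eq:orth}
\langle Pf,g\rangle_m=\langle Pf,Pg\rangle_m,\qquad |f|_m^2=|Pf|_m^2+|Qf|_m^2 .
\end{equation}
In the periodic case $P$ reproduces constants.

\begin{remark}[Admissible Interpolants]\label{rem:interp}
Let $w\equiv1$. For $n=1$, the choices $m=1$ and $m=2$ give piecewise linear and cubic spline interpolation. For $n=2,3$, the choice $m=2$ minimizes $\|\Delta\tilde f\|$, and we call the result the thin-plate spline of $\Omega$.

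On a periodic box, let $\Phi$ be an even kernel whose Fourier coefficients satisfy $\hat\Phi(k)\asymp|k|^{-2m}$ for $k\ne0$. Choose the weights $|k|^{-2m}/\hat\Phi(k)$. If $\sum_{x\in X}b_x=0$, the product $\langle b+\sum_xb_x\Phi(\cdot-x),r\rangle_m$ is a multiple of $\sum_xb_xr(x)$, which vanishes for $r\in Z$. So $P$ is radial basis function (RBF) interpolation with a constant term. The periodized $C^2$ Wendland function in two dimensions, with a fixed support radius, has $m=5/2$~\cite[Chapter~10]{Wendland}.
\end{remark}

\begin{assumption}[Reference Solution and Observations]\label{as:u}
The reference solution belongs to $C([0,\infty);V^m)\cap L^2_{\rm loc}([0,\infty);V^{m+s})$. Its values on $X$ are known exactly for $t\ge0$.
\end{assumption}

\begin{assumption}[Local Lipschitz Continuity]\label{as:F}
The map $\mcf:V^m\to V^{m-s}$ is Lipschitz on bounded sets. There are $R\in(0,\infty]$ and $L_0,\dots,L_s,L'\ge0$ such that $g=\mcf[u(t)]-\mcf[u(t)-r]$ satisfies
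\begin{equation}\label{eq:Lip}
|g|_{m-s}\le\sum_{j=0}^sL_j|r|_{m-s+j},\qquad|\bar g|\le L'|r|_m
\end{equation}
for all $t\ge0$ and all $r\in Z$ with $|r|_m<R$.
\end{assumption}

The constant $L_j$ measures the terms of order $j$. If $u$ is bounded in $V^m$, then by \eqref{eq:Znorm} the first sentence of Assumption~\ref{as:F} implies the second for every finite $R$. In that case one can take $L_j=0$ for $j<s$, with $L_s$ and $L'$ independent of $X$.

The next lemma says that a function invisible to the sensors behaves as if its wavenumbers were at least of order $1/h$.

\begin{lemma}[Resolved Wavenumber]\label{lem:kappa}
Under Assumption~\ref{as:P}, the inequality
\begin{equation}\label{eq:kappa}
|r|_0\le\kappa^{-m}|r|_m\qquad(r\in Z)
\end{equation}
holds with $\kappa=c_0/h$. If $n=1$ and $w\equiv1$, it holds with $\kappa=\pi/h$. For any $\kappa>0$ satisfying \eqref{eq:kappa},
\begin{align}
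|r|_a&\le\kappa^{a-m}|r|_m&&(r\in Z,\ 0\le a\le m),\label{eq:down}\\
|Qf|_m&\le\kappa^{-s}|f|_{m+s}&&(f\in V^{m+s}).\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
For a cube $S$, let $S^*$ be the closed concentric cube of twice the side. On unit cubes the Sobolev and Poincar\'e inequalities give $\osc_{S^*}\phi\le C\|\nabla\phi\|_{H^{m-1}(S^*)}$, with the Slobodeckij norm if $m$ is not an integer. Square this, sum over a lattice using bounded overlap, and rescale. For the lattice of cubes of side $h$ we get
\[
h^n\sum_S(\osc_{S^*}\phi)^2\le C\big(h^2\|\phi\|_{H^1(\mathbb R^n)}^2+h^{2m}\|\phi\|_{H^m(\mathbb R^n)}^2\big).
\]
Let $\phi$ extend $r\in Z$, with $\|\phi\|_{H^a(\mathbb R^n)}\le C\|r\|_a$ for $a=1,m$. We use the Stein extension in the Dirichlet case, and the periodic extension times a fixed wide cutoff otherwise. If $S$ meets $\Omega$, then $S^*$ contains a zero of $\phi$. Therefore
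\[
\|r\|\le C\big(h\|r\|_1+h^m\|r\|_m\big)\le C\big(h\|r\|^{1-1/m}\|r\|_m^{1/m}+h^m\|r\|_m\big).
\]
Young's inequality and \eqref{eq:Znorm} give \eqref{eq:kappa} with $\kappa=c_0/h$.

If $n=1$ and $w\equiv1$, Wirtinger's inequality on each gap and \eqref{eq:holder} give $|r|_0\le(h/\pi)|r|_1\le(h/\pi)|r|_0^{1-1/m}|r|_m^{1/m}$. This is \eqref{eq:kappa} with $\kappa=\pi/h$.

Inequality \eqref{eq:down} follows from \eqref{eq:holder} and \eqref{eq:kappa}. Finally, for $r=Qf$, orthogonality gives
\[
|r|_m^2=\langle r,f\rangle_m\le|r|_{m-s}|f|_{m+s}\le\kappa^{-s}|r|_m|f|_{m+s},
\]
which proves \eqref{eq:up}.
\end{proof}

\subsection{Convergence Theory for Arbitrary Nudging Strength}

\begin{theorem}[IDDA Convergence without a Nudging Window]\label{thm:main}
Let Assumptions~\ref{as:D}, \ref{as:P}, \ref{as:u}, and~\ref{as:F} hold, and let $\kappa$ satisfy \eqref{eq:kappa}. Suppose that
\begin{equation}\label{eq:res}
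\gamma_*:=\mu\kappa^{2s}-\sum_{j=0}^sL_j\kappa^j>0 .
\end{equation}
Then for every $\lambda>0$ and every $v(0)\in V^m$ with $|d(0)|_m<R$, the IDDA equation has a unique solution $v\in C([0,\infty);V^m)\cap L^2_{\rm loc}([0,\infty);V^{m+s})$, and
\begin{equation}\label{eq:decay}
|d(t)|_m\le e^{-\gamma t}|d(0)|_m,\qquad\gamma=\min\{\lambda,\gamma_*\}.
\end{equation}
Moreover, with a constant $M$ independent of $t$ and $v(0)$,
\begin{equation}\label{eq:full}
\|d(t)\|\le\|d(t)\|_m\le Me^{-\gamma t}\|d(0)\|_m .
\end{equation}
In the periodic case with $\lambda=\gamma_*$, the factor $M$ is replaced by $M(1+t)$.
\end{theorem}

\begin{proof}
Write $p=Pd$ and $r=Qd$. Since $v+\tilde d=u-r$, the IDDA equation is equivalent to
\begin{equation}\label{eq:error}
d_t+\mu A^sd=g-\lambda p,\qquad g=\mcf[u]-\mcf[u-r].
\end{equation}

\textbf{Local solution.} Let $T\le1$, $d(0)\in V^m$, and $y\in L^2(0,T;V^{m-s})$. Eigenfunction expansion shows that $d_t+\mu A^sd=y$ has a unique solution in $C([0,T];V^m)\cap L^2(0,T;V^{m+s})$. Its norm is at most a $T$-independent multiple of $\|d(0)\|_m+\|y\|_{L^2(0,T;V^{m-s})}$, and it satisfies the energy identity for $\langle\cdot,\cdot\rangle_m$.

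The map $d\mapsto g-\lambda p$ is Lipschitz from bounded subsets of $V^m$ to $V^{m-s}$, locally uniformly in $t$. Passing from $L^\infty$ to $L^2$ in time gains a factor $T^{1/2}$. The contraction principle in $C([0,T];V^m)$ therefore gives a unique local solution, which continues as long as $\|d\|_m$ stays bounded. It satisfies
\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}|d|_m^2=-\mu|d|_{m+s}^2+\langle g,d\rangle_m-\lambda\langle p,d\rangle_m .
\end{equation}
Consider the maximal initial time interval on which $|d|_m<R$. There $|r|_m<R$ by \eqref{eq:orth}, so \eqref{eq:Lip} applies.

\textbf{Nudging term.} By \eqref{eq:orth}, $\langle p,d\rangle_m=|p|_m^2$.

\textbf{Non-diffusive term.} Using \eqref{eq:holder}, \eqref{eq:Lip}, \eqref{eq:down}, and then \eqref{eq:up},
\[
\langle g,d\rangle_m\le\sum_{j=0}^sL_j\kappa^{j-s}|r|_m|d|_{m+s}\le\sum_{j=0}^sL_j\kappa^{j-2s}|d|_{m+s}^2 .
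\]

\textbf{Dissipation term.} Inserting these two relations in \eqref{eq:energy} gives
\[
\frac12\frac{d}{dt}|d|_m^2\le-\gamma_*\kappa^{-2s}|d|_{m+s}^2-\lambda|p|_m^2 .
\]
Split $\gamma_*=\gamma+(\gamma_*-\gamma)$. Apply \eqref{eq:up} to the first part and $|d|_{m+s}\ge k_1^s|d|_m$ to the second. Since $\lambda\ge\gamma$ and $|r|_m^2+|p|_m^2=|d|_m^2$,
\begin{equation}\label{eq:gronwall}
\frac12\frac{d}{dt}|d|_m^2\le-\gamma'|d|_m^2,\qquad\gamma'=\gamma+(\gamma_*-\gamma)(k_1/\kappa)^{2s}\ge\gamma .
\end{equation}
Thus $|d|_m$ is nonincreasing and cannot reach $R$. Hence \eqref{eq:decay} holds on the whole interval of existence. In the Dirichlet case $|\cdot|_m$ is equivalent to $\|\cdot\|_m$, and the proof is complete.

\textbf{Mean value.} In the periodic case, averaging \eqref{eq:error} gives
\begin{equation}\label{eq:mean}
\bar d_t+\lambda\bar d=\bar g+\lambda\bar r .
\end{equation}
By \eqref{eq:Znorm}, \eqref{eq:Lip}, and \eqref{eq:gronwall},
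\[
|\bar d(t)|\le e^{-\lambda t}|\bar d(0)|+(L'+C\lambda)|d(0)|_m\int_0^te^{-\lambda(t-\tau)-\gamma'\tau}\,d\tau .
\]
We have $\min\{\lambda,\gamma'\}=\gamma$, and $\gamma'=\lambda$ only when $\lambda=\gamma_*$. The integral equals $te^{-\gamma t}$ in that case and is at most $e^{-\gamma t}/|\lambda-\gamma'|$ otherwise. This proves \eqref{eq:full}, and with it global existence.
\end{proof}

\begin{corollary}[Bounded Reference Solutions]\label{cor:semi}
Let Assumptions~\ref{as:D}, \ref{as:P}, and~\ref{as:u} hold. Suppose that $u$ is bounded in $V^m$ and that $\mcf:V^m\to V^{m-s}$ is Lipschitz on bounded sets. For every finite $R$ there is $h_0>0$, independent of $\lambda$, such that Theorem~\ref{thm:main} applies to every network with $h\le h_0$, with $\gamma_*\ge\frac12\mu(c_0/h)^{2s}$.
\end{corollary}

\begin{proof}
Take $L_j=0$ for $j<s$, and $L_s>0$ independent of $X$. Then choose $h_0^s=\mu c_0^s/(2L_s)$.
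\end{proof}

For $n\ge2$ and $s=1$, Assumption~\ref{as:F} requires some smoothness of the values of $\mcf$, which a general $L^2$-Lipschitz map lacks. We treat such maps with a different Lyapunov functional. It rests on the following estimate, whose constant does not depend on the feedback strength. Let $q>0$ be such that the open balls of radius $q$ about the sensors are disjoint and lie in $\Omega$ (are embedded, in the periodic case).

\begin{lemma}[Elliptic Estimate Uniform in the Gain]\label{lem:ell}
Let $n\le3$, $m=2$, $s=1$, and $w\equiv1$, and let $\kappa$ satisfy \eqref{eq:kappa}. For all $\sigma\ge0$ and $f\in V^4$,
\[
\mu|f|_4\le\Gamma\,|\mu Af+\sigma Pf|_2,\qquad\Gamma=3+C_1(\kappa q)^{-2}.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ with compact support in the open unit ball and $\chi(0)=1$. For $\phi\in V^2$, the function $\sum_{x\in X}\phi(x)\chi((\cdot-x)/q)$ interpolates $\phi$. Use the minimality of $P\phi$, the Sobolev inequality on balls of radius $\theta q$ with $0<\theta\le1$, and $\|\nabla^2\phi\|\le C|\phi|_2$. These give
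\[
|P\phi|_2^2\le Cq^{n-4}\sum_{x\in X}|\phi(x)|^2\le C\big(\theta^{-n}q^{-4}\|\phi\|^2+\theta^{4-n}|\phi|_2^2\big).
\]
Fixing a small $\theta$, we obtain
\begin{equation}\label{eq:bump}
|P\phi|_2\le\tfrac14|\phi|_2+C_2q^{-2}\|\phi\| .
\end{equation}
Let $K=4C_2q^{-2}$. Denote by subscripts $<$ and $>$ the spectral parts with $k_i^2\le K$ and $k_i^2>K$. Put $p=Pf$. By \eqref{eq:bump}, $|P(p_>)|_2\le\frac12|p_>|_2$. Then \eqref{eq:orth} gives
\[
|p_>|_2^2=\langle p,p_>\rangle_2=\langle p,P(p_>)\rangle_2\le\tfrac12|p|_2|p_>|_2 .
\]
So $|p_>|_2\le\frac12|p|_2$, and hence $|p|_2\le2|p_<|_2$.

Now let $y=\mu Af+\sigma p$. By \eqref{eq:orth} and \eqref{eq:up},
\[
\langle y,f\rangle_2=\mu|f|_3^2+\sigma|p|_2^2\ge\min\{\mu\kappa^2,\sigma\}|f|_2^2 .
\]
If $\sigma\le\mu\kappa^2$, this gives $\sigma|p|_2\le\sigma|f|_2\le|y|_2$. Otherwise it gives $\mu|f|_2\le\kappa^{-2}|y|_2$, and
\[
\sigma|p|_2\le2|y_<-\mu Af_<|_2\le2(1+K\kappa^{-2})|y|_2 .
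\]
Since $\mu|f|_4\le|y|_2+\sigma|p|_2$, the lemma follows with $C_1=8C_2$.
\end{proof}

\begin{theorem}[$L^2$-Lipschitz Nonlinearities]\label{thm:rough}
Let $n$, $P$, $\kappa$, and $\Gamma$ be as in Lemma~\ref{lem:ell}. Let $\mcd=\mu\Delta$, and let $\mcf$ be Lipschitz on $L^2$ with constant $L$. Assume that $u\in L^2_{\rm loc}([0,\infty);V^2)\cap H^1_{\rm loc}([0,\infty);L^2)$ and that
\[
\gamma_\sharp:=\frac{\mu\kappa^2}{2\Gamma}-L>0 .
\]
Then for every $\lambda>0$ and every $v(0)\in V^1$, the IDDA equation has a unique global solution in the same class. With $M$ independent of $t$ and $v(0)$,
\[
\|d(t)\|_1\le Me^{-\gamma t}\|d(0)\|_1,\qquad\gamma=\min\{\lambda,\gamma_\sharp\}.
\]
\end{theorem}

\begin{proof}
\textbf{Existence.} Since $V^{7/4}$ embeds in the continuous functions, the map $d\mapsto g-\lambda p$ in \eqref{eq:error} is globally Lipschitz from $V^{7/4}$ to $L^2$, and it vanishes at $d=0$. Also,
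\[
\|d\|_{L^2(0,T;V^{7/4})}\le T^{1/8}\|d\|_{L^\infty(0,T;V^1)}^{1/4}\|d\|_{L^2(0,T;V^2)}^{3/4}.
\]
The linear estimate from the previous proof now gives a contraction in $C([0,T];V^1)\cap L^2(0,T;V^2)$. The time $T$ is independent of the data, so the solution is global.

\textbf{Lyapunov functional.} Put $\sigma=\lambda-\gamma\ge0$ and $\mcb=\mu A+\sigma P$. Then \eqref{eq:error} becomes
\begin{equation}\label{eq:shift}
d_t+\gamma d+\mcb d=g+\gamma r .
\end{equation}
In the periodic case $\mcb$ maps constants to constants. We then read \eqref{eq:shift} modulo constants and use mean-zero representatives.

By \eqref{eq:orth}, $\mcb$ is self-adjoint for $\langle\cdot,\cdot\rangle_2$, with domain $V^4$, and $\mu A\le\mcb\le(\mu+\lambda k_1^{-2})A$. Inverting these inequalities shows that $E(f)=\langle\mcb^{-1}f,f\rangle_2$ satisfies
\begin{equation}\label{eq:E}
(\mu+\lambda k_1^{-2})^{-1}|f|_1^2\le E(f)\le\mu^{-1}|f|_1^2 .
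\end{equation}
So $E$ extends continuously to $V^1$. Let $\mathcal T=A^2\mcb^{-1}$. For $f,\phi\in V^2$,
\[
\langle\mathcal Tf,\phi\rangle=\langle\mcb^{-1}f,\phi\rangle_2,\qquad
\|\mathcal Tf\|\le\frac\Gamma\mu|f|_2,\qquad
\langle\mathcal Tf,\mcb f\rangle=|f|_2^2 .
\]
The second relation is Lemma~\ref{lem:ell}. The third follows from the first for $f\in V^4$, and then by density. Mollification in time gives $\frac{d}{dt}E(d)=2\langle\mathcal Td,d_t\rangle$.

\textbf{Decay.} By \eqref{eq:kappa} and \eqref{eq:orth}, $\|r\|\le\kappa^{-2}|d|_2$. Pairing \eqref{eq:shift} with $\mathcal Td$ therefore yields
\[
\frac12\frac{d}{dt}E(d)+\gamma E(d)+|d|_2^2\le\frac{\Gamma(L+\gamma)}{\mu\kappa^2}|d|_2^2\le\frac12|d|_2^2 .
\]
By \eqref{eq:E}, $|d|_2^2\ge\mu k_1^2E(d)$. With $\gamma'=\gamma+\mu k_1^2/4$, we conclude that
\[
e^{2\gamma't}E(d(t))+\frac12\int_0^te^{2\gamma'\tau}|d|_2^2\,d\tau\le E(d(0)).
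\]
The first term gives the required bound on $|d|_1$. Since $\gamma'>\gamma$, the second term and the Cauchy--Schwarz inequality bound $\int_0^\infty e^{\gamma\tau}|d|_2\,d\tau$ by a multiple of $|d(0)|_1$. The right-hand side of \eqref{eq:mean} is at most $C(L+\lambda)\kappa^{-2}|d|_2$ in absolute value, and $\gamma\le\lambda$. Duhamel's formula then gives the required bound on $\bar d$.
\end{proof}

When $h/q$ is bounded, so is $\Gamma$, and the resolution condition reads $h^2\lesssim\mu/L$. This is the scaling that \eqref{eq:old} needs for its window to be nonempty.

\subsection{Comparison and Interpretation}

\paragraph{Comparison with the original theorem}
Take $n=m=s=1$, $w\equiv1$, and an $L^2$-Lipschitz $\mcf$. Both theories apply, with $\Lambda=\mu\pi^2/h^2$, and both need $L<\Lambda$. Theorem~\ref{thm:main}, with $L_0=L$, $L_1=0$, and $R=\infty$, gives
\[
\gamma=\min\{\lambda,\Lambda-L\}\qquad\text{for all }\lambda>0 .
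\]
This exceeds $\gamma_{\rm old}$ throughout the window \eqref{eq:old}. The estimate does require $H^1$ initial data, and its $L^2$ form carries the prefactor $M$.

The authors of~\cite{WGGH} expected the upper bound on $\lambda$ to be unnecessary on fine networks. Their argument uses $\langle\tilde f,f\rangle\ge\alpha^*\|f\|^2$ with $\alpha^*>0$, which fails for any nonzero $f$ that vanishes at the sensors. The identities \eqref{eq:orth} are a valid substitute.

\paragraph{Comparison with interpolated AOT}
The absence of a lower bound on $\lambda$ comes from the modified nonlinearity. For $\mcf[u]=Lu$ on a periodic box, the AOT error equation has the spatially constant solution $e^{(L-\lambda)t}$. So AOT needs $\lambda>L$ however fine the network is.

\paragraph{Sharpness}
The following examples account for both branches of the rate.

\begin{proposition}[Optimality]\label{prop:sharp}
Let Assumptions~\ref{as:D}, \ref{as:P}, and~\ref{as:u} hold, and let $\lambda>0$.
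\begin{itemize}
\item[(a)] In the periodic case, the spatially constant function $d=e^{-\lambda t}$ solves \eqref{eq:error} for every $\mcf$, $u$, and $X$.
\item[(b)] Let $n=1$, $w\equiv1$, and $\kappa=\pi/h$. Let $\Omega$ be an interval starting at $0$ whose length is an even multiple of $h$, with sensors at the multiples of $h$. For any $L_j\ge0$, the operator $\mcf=\sum_jL_jA^{j/2}$ satisfies Assumption~\ref{as:F} with $R=\infty$, and $d=e^{-\gamma_*t}\sin\kappa x$ solves \eqref{eq:error}. If $\gamma_*\le0$, no algorithm using these observations recovers every solution asymptotically.
\item[(c)] Let $\mcf=0$, and let $X$ consist of $N$ points in any dimension. There is an error with $|d(t)|_m=e^{-\beta t}$, where $\beta\le\mu k_{N+1}^{2s}\le C\mu N^{2s/n}$.
\end{itemize}
\end{proposition}

\begin{proof}
In (a), $p=d$ and $r=g=0$.

In (b), the bounds \eqref{eq:Lip} follow from the triangle inequality and \eqref{eq:Znorm}. The function $\sin\kappa x$ is an eigenfunction of $A$ with eigenvalue $\kappa^2$, and it vanishes on $X$. Hence $e^{-\gamma_*t}\sin\kappa x$ solves both \eqref{eq:error} and the reference equation. It produces the same observations as the zero solution.

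In (c), $\mu A^s+\lambda P$ is self-adjoint with compact resolvent for $\langle\cdot,\cdot\rangle_m$, modulo constants in the periodic case. Some nonzero combination of $e_1,\dots,e_{N+1}$ vanishes on $X$, and its Rayleigh quotient is at most $\mu k_{N+1}^{2s}$. Take $\beta$ to be the lowest eigenvalue and apply Weyl's law.
\end{proof}

On even uniform periodic grids, (a) and (b) show that $\min\{\lambda,\gamma_*\}$ is the exact worst-case exponential rate of $\|d\|$. By (c), the order $\mu h^{-2s}$ of the plateau is optimal in every dimension when $N\asymp h^{-n}$. Any extra feedback that is linear in $\tilde d$ vanishes on the solution in (b). In particular, the term $-\eta\Delta\tilde d$ cannot stand in for physical diffusion in the resolution condition, contrary to~\cite[Remark~2.8]{WGGH}.

\begin{remark}[Large Initial Errors]\label{rem:clip}
The restriction to finite $R$ in Corollary~\ref{cor:semi} is necessary. On the grid of (b), take $s=m=1$, $\mcf[u]=u^3$, $u=0$, and $v(0)=a\sin\kappa x$. The solution of $v_t=\mu v_{xx}+v^3$ stays odd about every sensor, so it also solves the IDDA equation. It blows up when $a$ is large~\cite{Kaplan}.

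If a bound $|u(t)|_m\le U$ is known, saturation in the manner of high-gain observers~\cite{EK} removes the restriction. Let $\Pi$ be the metric projection of $Z$ onto its closed $|\cdot|_m$-ball of radius $U$. Replace the argument $v+\tilde d=Pu+Qv$ of $\mcf$ by $Pu+\Pi Qv$. This equals $u-r'$, where $r'=\Pi Qu-\Pi Qv\in Z$ satisfies $|r'|_m\le\min\{|r|_m,2U\}$. If $R>2U$, the proof of Theorem~\ref{thm:main} applies to the modified scheme for every $v(0)\in V^m$.
\end{remark}

\paragraph{Strong nudging}
For advection with $s=1$, condition \eqref{eq:res} asks for $h\lesssim\mu/L_1$. The freedom to take $\lambda$ large reduces this to $h\lesssim\sqrt\mu$ under a one-sided bound.

Suppose that $m>n/2+1$. The functional $\langle Pf,\cdot\rangle_m$ vanishes on $Z$, so it is a combination of point evaluations. These are continuous on $V^{m-1}$, and hence $Pf\in V^{m+1}$. Since $P$ has finite rank, there is $\nu=\nu(X)$ with $|Pf|_{m+1}\le\nu|Pf|_m$ for all $f$.

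\begin{proposition}[Coarser Networks]\label{prop:strong}
Let $s=1$ and $m>n/2+1$. In Theorem~\ref{thm:main}, replace \eqref{eq:res} by the following hypothesis: for some $L_*<\mu\kappa^2$, the function $g$ of Assumption~\ref{as:F} satisfies $\langle g,r\rangle_m\le L_*|r|_m^2$ for all $t\ge0$ and all $r\in Z\cap V^{m+1}$ with $|r|_m<R$. Then global existence and the decay estimates in \eqref{eq:decay} and \eqref{eq:full} hold for any $\gamma$ and $\lambda$ such that
\[
0<\gamma<\mu\kappa^2-L_*,\qquad\lambda>\gamma+\frac{\nu^2(L_1+L_0/\kappa)^2}{4(\mu\kappa^2-L_*-\gamma)}.
\]
\end{proposition}

\begin{proof}
In \eqref{eq:energy}, use $\langle g,d\rangle_m\le\langle g,r\rangle_m+|g|_{m-1}|p|_{m+1}$. Lemma~\ref{lem:kappa} gives
\[
\frac12\frac{d}{dt}|d|_m^2\le-(\mu\kappa^2-L_*)|r|_m^2+\nu(L_1+L_0/\kappa)|r|_m|p|_m-\lambda|p|_m^2 .
\]
By Young's inequality the right-hand side is at most $-\gamma|d|_m^2$. The rest of the proof of Theorem~\ref{thm:main} applies with $\gamma'=\gamma<\lambda$.
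\end{proof}

\section{Examples}
\label{sec:examples}

We verify the hypotheses for the equations tested in~\cite{WGGH}, with periodic boundary conditions. In each case the reference solution is assumed to satisfy Assumption~\ref{as:u} and to be bounded in the norms that appear.

In one dimension we take $w\equiv1$ and $\kappa=\pi/h$, and set $U_0=\sup_t\|u\|_{L^\infty}$ and $U_1=\sup_t\|u_x\|_{L^\infty}$. Integrating $r_x$ from both ends of a gap gives, for $r\in Z$ with $|r|_m<R$,
\[
\|r\|_{L^\infty}\le\tfrac12\sqrt h\,|r|_1\le\tfrac12\sqrt h\,\kappa^{1-m}R=:\rho .
\]
When $m=s$, the first bound in \eqref{eq:Lip} implies the second.

\subsection{Viscous Burgers and KPP--Burgers Equations}
Let $\mcd=\mu\partial_x^2$ and $\mcf[u]=-uu_x+\varphi(u)$, where $\varphi=0$ or $\varphi(u)=-10u(u-1)(u-2)$. Then
\[
g=-(u-r)r_x-u_xr+\varphi(u)-\varphi(u-r).
\]
For piecewise linear interpolation, $m=s=1$ and
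\[
\gamma_*=\mu\kappa^2-(U_0+\rho)\kappa-U_1-\max_{|z|\le U_0+\rho}|\varphi'(z)| .
\]
For each fixed $R$ this is positive when $h$ is small. Cubic splines are covered by Corollary~\ref{cor:semi} when $u$ is bounded in $H^2$, since $\mcf:H^2\to H^1$ is Lipschitz on bounded sets.

\subsection{Kuramoto--Sivashinsky Equation}
Use the splitting $\mcf[u]=-uu_x-2u_{xx}$, $\mcd=-\partial_x^4$ of~\cite{WGGH}, with cubic splines. Then $m=s=2$ and $g=-(u-r)r_x-u_xr-2r_{xx}$, so
\[
\gamma_*=\kappa^4-2\kappa^2-(U_0+\rho)\kappa-U_1 .
\]
For $u=0$ and small $R$, the condition is $\kappa>\sqrt2$. On a period of length $32\pi$, this means at least $46$ equally spaced sensors. The transition reported in~\cite{WGGH} is near $44$, although for their chaotic solution our sufficient condition demands more sensors.

\subsection{Navier--Stokes Equations}
For the two-dimensional vorticity equation, $\mcd=\mu\Delta$ and $\mcf[\omega]=-\nabla\cdot(\mathbf u_\omega\omega)+f$. Here $\mathbf u_\omega$ is the Biot--Savart velocity of $\omega-\bar\omega$, and $f$ is a smooth force. We have
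\[
g=-\nabla\cdot(\mathbf u_{\omega-r}\,r+\mathbf u_r\,\omega).
\]
For $m>1$ the space $H^m$ is an algebra. So \eqref{eq:Lip} holds with $L_0=L'=0$ and $L_1=C(U+R)$, where $U=\sup_t\|\omega\|_m$. Consequently,
\[
h\le\frac{c\mu}{U+R}\qquad\text{implies}\qquad\gamma\ge\min\Big\{\lambda,\frac{c_0^2\mu}{2h^2}\Big\}\quad\text{for all }\lambda>0 .
\]
This covers thin-plate splines and the Wendland interpolant of Remark~\ref{rem:interp}, with no separation condition on the sensors.

Next take $m=3$ and $w\equiv1$, and suppose that $U'=\sup_t\|\omega\|_4$ is finite. In $\langle\mathbf u_{\omega-r}\cdot\nabla r,r\rangle_3$, the term with four derivatives on $r$ integrates to zero by incompressibility. The Leibniz rule and Sobolev embedding bound the remaining terms of $\langle g,r\rangle_3$ by $C(U'+R)|r|_3^2$. Proposition~\ref{prop:strong} then gives convergence for all sufficiently large $\lambda$ as soon as $h^2\le c\mu/(U'+R)$.

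In three dimensions, take $\mcf[u]=-\mathbb P\nabla\cdot(u\otimes u)+f$, with $\mathbb P$ the Leray projector. For $m>3/2$ this map is Lipschitz from bounded subsets of $H^m$ to $H^{m-1}$, whether or not its argument is solenoidal. Corollary~\ref{cor:semi} thus applies to every reference flow that remains bounded in $H^m$.

\section{Limitations and Future Directions}
\label{sec:limitations}

\subsection{Theoretical Limitations}
The optimality in Proposition~\ref{prop:sharp} concerns a class of equations, and a particular flow may synchronize on a much coarser network. Our conditions do not explain the successful three-sensor computations of~\cite{WGGH}. We also do not know whether unsaturated IDDA for the Navier--Stokes equations converges from every initial state on one fixed network.

\subsection{Practical Considerations}
Observations are exact and continuous in time, and no discretization error is included. Two implementation choices in~\cite{WGGH} fall outside the analysis. One is the modified advection term $(v+\tilde d)v_x$. The other is an RBF radius that shrinks with $h$, for which the bounds on the weights are not uniform. Extending the theory to these variants and to noisy data would be natural next steps.

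\section{Summary and Conclusions}
\label{sec:conclusion}

For minimal-seminorm interpolants and dissipation $-\mu(-\Delta)^s$, the sensor network and the nudging parameter have separate roles in IDDA. Once the network satisfies a resolution condition for the given reference solution and initial error, every $\lambda>0$ gives convergence. The guaranteed rate equals $\lambda$ until it reaches a plateau set by the network. This holds for point data in any dimension and for nonlinearities of order up to $s$, and the rate is attained on even uniform periodic grids in one dimension.

\appendix

\section{Convergence Analysis for General Interpolants}
\label{sec:appendix}

We return to the hypotheses of~\cite[Theorem~2.7]{WGGH}, writing $\varepsilon$ for their product $Ch$. The operator $\mcd$ is linear, and
\begin{equation}\label{eq:oldhyp}
\langle\mcd f,f\rangle\le-\mu\|\nabla f\|^2,\quad\|\mcf[f]-\mcf[g]\|\le L\|f-g\|,\quad\|f-\tilde f\|\le\varepsilon\|\nabla f\| .
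\end{equation}
As in that paper, solutions are taken regular enough for the $L^2$ energy identity.

\begin{theorem}[Optimal Rate under the Original Hypotheses]\label{thm:general}
Assume \eqref{eq:oldhyp}, and let $\lambda>0$ and $\Lambda=\mu/\varepsilon^2$. Then
\[
\|d(t)\|\le e^{-\gamma_0t}\|d(0)\|,\qquad\gamma_0=\lambda-\frac{(L+\lambda)^2}{4\Lambda}.
\]
For given $\mu,L,\lambda,\varepsilon$, no larger exponential rate is valid for all domains, equations, and nodal interpolants satisfying \eqref{eq:oldhyp}.
\end{theorem}

\begin{proof}
\textbf{Decay.} Writing $\tilde d=d-(d-\tilde d)$ in the error equation and completing the square,
\[
\frac12\frac{d}{dt}\|d\|^2\le-\mu\|\nabla d\|^2+(L+\lambda)\varepsilon\|\nabla d\|\|d\|-\lambda\|d\|^2\le-\gamma_0\|d\|^2 .
\]

\textbf{Optimality.} Let $k=(L+\lambda)\varepsilon/(2\mu)$. On the circle of length $2\pi/k$, take $\mcd=\mu\partial_x^2$, $\mcf[u]=Lu$, and $\phi=\sin kx$. Let $J$ be piecewise linear interpolation on a grid of small spacing $\delta$. Define
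\[
\tilde f=Jf-\ell(f)\psi,\qquad\ell(f)=\frac{\langle(Jf)',(J\phi)'\rangle}{\|(J\phi)'\|^2},\qquad\psi=J\phi-(1-\varepsilon k)\phi .
\]
Since $\|(Jf)'\|\le\|f'\|$, we have, as $\delta\to0$,
\[
\|f-\tilde f\|\le\Big(\frac\delta\pi+\frac{\|\psi\|}{\|(J\phi)'\|}\Big)\|f'\|=(\varepsilon+o(1))\|f'\| .
\]
Also $\phi-\tilde\phi=\varepsilon k\phi$. So $\phi$ is an eigenfunction of the error generator $f\mapsto\mu f''-\lambda f+(L+\lambda)(f-\tilde f)$, with eigenvalue $-\mu k^2-\lambda+(L+\lambda)\varepsilon k=-\gamma_0$.

To make $\tilde f$ match the data, multiply $\psi$ by a cutoff with values in $[0,1]$ that vanishes on the grid and equals one outside a set of small measure. This changes $f\mapsto\tilde f$ arbitrarily little as an operator from $H^1$ to $L^2$. The generator has compact resolvent, so the perturbed generator has an eigenvalue arbitrarily close to $-\gamma_0$~\cite[Chapter~IV]{Kato}.

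Finally, carry out the construction with $\varepsilon'<\varepsilon$ in place of $\varepsilon$, so that \eqref{eq:oldhyp} holds, and let $\varepsilon'\to\varepsilon$.
\end{proof}

On the window \eqref{eq:old},
\[
\gamma_0-\gamma_{\rm old}=\frac\lambda2\Big(1-\frac\lambda\Lambda\Big)+\frac{(L-\lambda)^2}{4\Lambda}>0 .
\]
The rate $\gamma_0$ is positive exactly when $L<\Lambda$ and $|\sqrt\lambda-\sqrt\Lambda|<\sqrt{\Lambda-L}$. When $\gamma_0<0$, the construction gives exponentially growing errors. Removing the window therefore requires information beyond \eqref{eq:oldhyp}, such as Assumption~\ref{as:P}.

\end{document}
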